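# Time-Causal VAEs Do Not Blur Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational autoencoders smooth their data, and more so the larger the weight $\beta$ of the latent loss. We ask what this bias does to the returns produced by the time-causal variational autoencoder (TC-VAE) of Acciaio, Eckstein and Hou. We show that, at the population optimum over all causal encoders, it disappears as the number of dates grows. Suppose that the conditional distribution of market returns varies slowly and satisfies a mild support condition. Then, for every $\beta>0$ and every $L^p$ reconstruction loss, every asymptotically optimal TC-VAE reproduces this entire conditional distribution, although its reconstruction error does not vanish. No Markov property is assumed, and the result covers Itô processes with general stochastic volatility, sampled at high frequency. For squared loss and Lipschitz models, we deduce two-sided convergence of optimal hedging values. The conclusion fails if causality is dropped, if the loss is placed on returns instead of prices, or if volatility varies quickly.

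*Keywords:* variational autoencoder, causal transport, nonanticipative rate distortion, stochastic volatility

MSC (2020): 68T07, 94A34, 49Q22, 91G80

## 1 Introduction

A market generator is useful for hedging only if it gets the fine structure of prices right. Two price paths can be uniformly close and have very different realized volatilities, and a strategy that trades at every date feels this difference. Variational autoencoders (VAEs) seem badly suited to the task. Their loss charges for information, so an optimal VAE discards fine detail, even with unlimited data and capacity [Ale+18, RV18]. One expects the generated markets to be too calm.

Acciaio, Eckstein and Hou [AEH24] introduced the TC-VAE, a $\beta$-VAE with nonanticipative encoder and decoder. They use causality to bound the causal Wasserstein distance from real to generated paths by the reconstruction loss plus an entropy term. This bound says nothing about returns once the reconstruction error exceeds a typical return. Yet their Black–Scholes experiment shows a close match in volatility. This suggests a question: *how much does an optimal TC-VAE blur the distribution of returns?*

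We show that, asymptotically, it does not blur it at all.

(i) **Exact conditional laws.** If the conditional law of the next return varies slowly and is regular in the sense of Definition 2.6, then every TC-VAE within $o(T)$ of the optimal loss over $T$ dates reproduces this law (Theorem 3.3). This holds for every $\beta$, and for skewed, heavy-tailed and non-Markovian data.

(ii) **Volatility and hedging.** For Itô processes, the generated paths have the correct joint law of price and realized volatility (Corollary 4.2). For squared loss and Lipschitz coefficients, optimal hedging values converge from both sides (Theorem 4.3). In this scaling the one-sided bound of [AEH24] diverges.

(iii) **Necessity.** Without causality, or with the loss placed on returns, a positive fraction of the variance is lost, and this fraction tends to one as $\beta\to\infty$ (Theorem 4.4). For independent Gaussian returns, slow variation is necessary as well as sufficient (Theorem 4.5).

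The mechanism is a cancellation. Suppose that the decoder's uncertainty about the current price is always a translate of one law $\rho$. If the next real return has law $K$, the uncertainty about the next price is $\rho*K$. If the next reconstructed return has law $Q$, the same uncertainty equals $\rho*Q$. We prove that near-optimality forces this situation locally in time, and that $\rho$ can be cancelled.

Our results concern the population loss with unrestricted networks and prior, not training on a finite sample. We allow the encoder to reuse its past noise, as recurrent VAEs do [Chu+15]. For squared loss and asymptotically Gaussian returns with a density, the smaller class of Gaussian encoders in [AEH24] suffices (Theorem 3.6). For the absolute loss used there, we do not determine the minimizers within that smaller class.

**Organization of the paper.** Section 2 introduces the generator, the class of markets and a one-period problem. Section 3 proves the main theorem. Section 4 applies it to financial models and gives the counterexamples.

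**Related Literature.** The constant in the entropy term of [AEH24] is exponential in $T$. The results of [AHP25] make it linear, and those of [BZ25] make it independent of $T$. These improvements leave the reconstruction term untouched.

As with ordinary VAEs [Ale+18], optimizing the prior turns the loss into a rate-distortion functional, here the nonanticipative one of Gorbunov and Pinsker [GP73]. This has been computed for Gauss–Markov sources with squared error [Tan+17] and studied for binary Markov sources [SKC14]. For a Gaussian random walk with squared error, equality of the return variances can be read off from the steady-state Kalman filter, and this is the closest precedent for our theorem. For non-Gaussian linear systems, Kostina and Hassibi [KH19] give bounds on the optimal value, but not the law of the output. In rate-distortion-perception theory, realism is imposed as a constraint, which generally has a cost; see [BM19], and [Sal+23, SH26] for causal settings. Here it arises without being imposed.

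Our proofs borrow three tools. Regrouping information costs by posterior distributions is familiar from [Tan+17] and from dynamic rational inattention [MX23]. Our one-period problem is a worst additive noise problem in the sense of [DC01]. The Wasserstein continuity of smoothed entropy comes from [PW16].

**Notation.** Paths are $x=(x_1,\dots,x_T)\in\mathbb R^{dT}$, with $x_0=0$. We write $\mathcal P$ for the probability measures on $\mathbb R^d$ with the weak topology, and $(\mathcal P_p,\mathcal W_p)$ for the Wasserstein space. For $\rho\in\mathcal P$, let $m_p(\rho)=\int\|x\|^p d\rho$, and let $\varphi_\rho$ be the characteristic function. We use freely that $\mathcal W_p^p$ is convex and that optimal couplings can be selected measurably [Vil09, Theorem 4.8, Corollary 5.22].

Shannon entropy, differential entropy and mutual information are denoted by $\mathbb H$, $h$ and $I$. The maximum entropy bound gives
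$$h(V)\le d\log(1+\mathbb E\|V\|)+C_d,\tag{1.1}$$
and the same bound holds for $\mathbb H(V)$ if $V$ takes values in $\mathbb Z^d$.

We fix $d$, $p\ge1$ and $\beta>0$. Other objects may depend on $T$, and unspecified limits are taken as $T\to\infty$. The date $\tau$ is uniform on $\{1,\dots,T\}$ and independent of everything else. For arrays of random measures we write
$$\kappa\simeq\kappa'\qquad\text{if}\qquad \mathbb E\,\mathcal W_p^p(\kappa_\tau,\kappa'_\tau)=\frac1T\sum_{t=1}^T\mathbb E\,\mathcal W_p^p(\kappa_t,\kappa'_t)\to0 .$$

## 2 Causal generator

### 2.1 TC-VAE Loss

Let $X\sim\mu_{\rm data}$ have finite $p$-th moment. Let $\varepsilon$ be independent standard Gaussian noise in $\mathbb R^{d_ZT}$, where $d_Z\ge d+1$. A *TC-VAE* consists of a prior $\mu_{\rm prior}$ on $\mathbb R^{d_ZT}$ and Borel maps defining
$$Z_t=\mathrm{En}_t(X_{1:t},\varepsilon_{1:t})\in\mathbb R^{d_Z},\qquad Y_t=\mathrm{De}_t(Z_{1:t})\in\mathbb R^d .$$
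The encoder is *Gaussian* if $Z=\mu_\phi(X)+\sigma_\phi(X)\varepsilon$ coordinatewise, with causal maps $\mu_\phi$ and $\sigma_\phi>0$. We denote the laws of $Z$ and $Y$ by $\mu_{\rm latent}$ and $\mu_{\rm rec}$, and set $\mu_{\rm gen}=\mathrm{De}_\#\mu_{\rm prior}$.

The loss is $\mathcal L=\mathcal L_{\rm rec}+\beta\mathcal L_{\rm latent}$, where $\mathcal L_{\rm rec}=\sum_t\mathbb E\|X_t-Y_t\|^p$ and
$$\mathcal L_{\rm latent}=\mathbb E\,\mathcal D_{\rm KL}\big(\mathrm{Law}(Z|X)\,\big|\,\mu_{\rm prior}\big)=I(X;Z)+\mathcal D_{\rm KL}(\mu_{\rm latent}|\mu_{\rm prior}).\tag{2.1}$$
The loss in [AEH24] corresponds to $p=1$. Let $\mathcal L_T^*$ be the infimum over all TC-VAEs. A sequence of TC-VAEs is *asymptotically optimal* if $\mathcal L=\mathcal L_T^*+o(T)$.

We denote the real returns, reconstructed returns and errors by
$$\xi_t=X_t-X_{t-1},\qquad \eta_t=Y_t-Y_{t-1},\qquad N_t=X_t-Y_t .$$
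Our aim is to compare the kernels
$$\kappa_t=\mathrm{Law}(\xi_t|X_{1:t-1})\qquad\text{and}\qquad\kappa^{\rm rec}_t=\mathrm{Law}(\eta_t|Y_{1:t-1}).$$

*Remark 2.1.* By (2.1), the optimal prior for a given encoder is $\mu_{\rm latent}$, and with this prior $\mu_{\rm gen}=\mu_{\rm rec}$. In general, data processing gives $\mathcal D_{\rm KL}(\mu_{\rm rec}|\mu_{\rm gen})\le(\mathcal L-\mathcal L_T^*)/\beta$. So if $\mathcal L-\mathcal L_T^*\to0$, Pinsker's inequality transfers every limit theorem in law from $\mu_{\rm rec}$ to $\mu_{\rm gen}$. We therefore study $\mu_{\rm rec}$.

### 2.2 Locally i.i.d. returns

**Definition 2.2.** Let $(\zeta_t)_{t=1}^T$ be adapted to a filtration $(\mathcal H_t)_{t=0}^T$. Set $\nu_t=\mathrm{Law}(\zeta_t|\mathcal H_{t-1})$ and $\nu_{T+1}=\nu_T$. We call $\zeta$ *locally i.i.d. with profile* $\Gamma\in\mathcal P_p(\mathcal P_p)$ if
$$\mathrm{Law}(\nu_\tau)\to\Gamma\ \text{ in }\mathcal P_p(\mathcal P_p)\qquad\text{and}\qquad(\nu_{t+1})_t\simeq(\nu_t)_t .$$

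No rate is required, and over long periods the kernels may depend on the past in any way. Both conditions are stable under $\simeq$. The first gives $\mathbb E\phi(\nu_\tau)\to\int\phi\,d\Gamma$ for every continuous $\phi$ on $\mathcal P_p$ with $|\phi|\le C(1+m_p)$. In particular, $m_p(\nu_\tau)$ and $\|\zeta_\tau\|^p$ are uniformly integrable.

We first show that the filtration can always be reduced to the natural one.

**Lemma 2.3.** *If $\zeta$ is locally i.i.d. and $\nu'_t=\mathrm{Law}(\zeta_t|\zeta_{1:t-1})$, then $\nu'\simeq\nu$.*

*Proof.* Let $r_m(K)$ be the expected $\mathcal W_p^p$-distance between $K$ and the empirical measure of $m$ independent samples from $K$. The function $r_m^{1/p}$ is $2$-Lipschitz, $r_m\le2^pm_p$, and $r_m\to0$ pointwise.

Fix $m$. For $t>m$, let $e_t$ be the empirical measure of $\zeta_{t-m},\dots,\zeta_{t-1}$, and for $t\le m$ let $e_t=\delta_0$. For $t>m$, couple $\nu_s$ optimally with $\nu_{t-m}$, successively for $s=t-m,\dots,t-1$. This yields variables $\tilde\zeta_s$ which, given $\mathcal H_{t-m-1}$, are i.i.d. with law $\nu_{t-m}$, and which satisfy $\mathbb E\|\zeta_s-\tilde\zeta_s\|^p=\mathbb E\mathcal W_p^p(\nu_s,\nu_{t-m})$. These errors vanish on average over $t$. The dates $t\le m$ are negligible by uniform integrability. Hence
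$$\limsup\mathbb E\mathcal W_p^p(e_\tau,\nu_\tau)\le\int r_m\,d\Gamma .$$
Since $\nu'_t=\mathbb E[\nu_t|\zeta_{1:t-1}]$, convexity gives the same bound with $\nu'$ in place of $\nu$. Apply the triangle inequality and let $m\to\infty$. ∎

Next, slowly varying kernels can be described at negligible information cost.

**Lemma 2.4.** *Let $\xi$ be locally i.i.d. with profile $\Gamma$. There are functions $\bar\kappa_t$ of $X_{1:t-1}$, taking finitely many values in $\operatorname{supp}\Gamma$, such that $\bar\kappa\simeq\kappa$ and $\mathbb H(\bar\kappa_{1:T})=o(T)$. Moreover, for each fixed $m$ and all large $T$, $\bar\kappa$ is constant on the consecutive blocks of $m$ dates.*

*Proof.* Let $K_1,K_2,\dots$ be dense in $\operatorname{supp}\Gamma$. Divide the dates into blocks of length $r!$. On each block, let $\bar\kappa^r$ be the first point among $K_1,\dots,K_r$ nearest to the kernel at the first date of the block. By slow variation,
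$$\limsup\mathbb E\mathcal W_p^p(\bar\kappa^r_\tau,\kappa_\tau)\le\int\min_{i\le r}\mathcal W_p^p(K,K_i)\,\Gamma(dK),$$
which tends to zero as $r\to\infty$. Also $\mathbb H(\bar\kappa^r)\le\lceil T/r!\rceil\log r$. Let $r=r_T\to\infty$ sufficiently slowly. ∎

### 2.3 A one-period problem

For independent $\xi\sim K$ and $N\sim\rho$, set
$$J(K,\rho)=I(\xi;\xi+N),\qquad F(K,\rho)=m_p(\rho)+\beta J(K,\rho),\qquad c(K)=\inf_\rho F(K,\rho).$$
Both $J$ and $F$ are lower semicontinuous on $\mathcal P\times\mathcal P$, by lower semicontinuity of relative entropy.

Let $\lambda_\delta$ have density proportional to $e^{-\|u\|/\delta}$, and put $h_\delta(\rho)=h(\rho*\lambda_\delta)$ for $\rho\in\mathcal P_1$. The logarithm of the density $f$ of $\rho'*\lambda_\delta$ is $1/\delta$-Lipschitz. Therefore $h_\delta(\rho)\le-\int\log f\,d(\rho*\lambda_\delta)\le h_\delta(\rho')+\mathcal W_1(\rho,\rho')/\delta$, and so
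$$|h_\delta(\rho)-h_\delta(\rho')|\le\mathcal W_1(\rho,\rho')/\delta.\tag{2.2}$$
For $K,\rho\in\mathcal P_1$, data processing and lower semicontinuity give
$$J(K,\rho*\lambda_\delta)=h_\delta(\rho*K)-h_\delta(\rho)\le J(K,\rho),\qquad\lim_{\delta\to0}J(K,\rho*\lambda_\delta)=J(K,\rho).\tag{2.3}$$
We will also use that Gaussian noise is the worst noise for a Gaussian input [DC01]: if $\rho$ has covariance $D\succ0$, then
$$J(\mathcal N(a,\Sigma),\rho)\ge\tfrac12\log\det(\mathrm{Id}+D^{-1}\Sigma),\tag{2.4}$$
with equality for Gaussian $\rho$.

**Lemma 2.5.** *The function $c$ is continuous on $\mathcal P_p$, satisfies $c\le C(1+m_p)$, and its infimum is attained.*

*Proof.* By (2.2) and (2.3), $c(K)\le m_p(\lambda_1)+\beta m_1(K)$. Sublevel sets of $m_p$ are weakly compact, which gives attainment and lower semicontinuity. By (2.3), $c$ is the infimum over $\rho\in\mathcal P_p$ and $\delta>0$ of the functions $F(\cdot,\rho*\lambda_\delta)$. These are continuous by (2.2), so $c$ is also upper semicontinuous. ∎

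**Definition 2.6.** We call $K\in\mathcal P_p$ *regular* if it is concentrated on an affine subspace whose Lebesgue measure is absolutely continuous with respect to $K$.

This includes all laws in $\mathcal P_p$ with a positive density, and all Gaussian laws, degenerate or not.

**Lemma 2.7.** *Let $K$ be regular. Then $F(K,\cdot)$ has a unique minimizer $\rho_K$. If $Q\in\mathcal P$ satisfies $\rho_K*Q=\rho_K*K$, then $Q=K$.*

*Proof.* Translating $K$ does not change $F$, so we may assume that the subspace $A$ in Definition 2.6 is linear. Projecting $\rho$ orthogonally onto $A$ does not increase $J$, and strictly decreases $m_p$ unless $\rho(A)=1$. Thus all minimizers are concentrated on $A$.

Let $\rho_0,\rho_1$ be minimizers and $\bar\rho=(\rho_0+\rho_1)/2$. Take a fair coin $B$, a variable $N$ with conditional law $\rho_B$, and an independent $\xi\sim K$. With $S=\xi+N$,
$$I(\xi;S|B)=I(\xi;S,B)=I(\xi;S)+I(\xi;B|S).$$
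Hence $F(K,\bar\rho)=c(K)-\beta I(\xi;B|S)$, which forces $I(\xi;B|S)=0$. Consequently,
$$a(S):=\mathbb P(B=1|S)=\mathbb P(B=1|N,\xi)=\mathbb P(B=1|N)=:b(N).$$
For $\bar\rho$-a.e. $x$, we thus have $a(x+u)=b(x)$ for $K$-a.e. $u$, and hence for Lebesgue-a.e. $u\in A$. So $a$ is a.e. constant on $A$, and $b(x)$ equals this constant. Therefore $B$ and $N$ are independent, and $\rho_0=\rho_1$.

Now let $N\sim\rho=\rho_K$, and let $i$ be the density of the law of $(\xi,S)$ with respect to $K\otimes(\rho*K)$. Since $J(K,\rho)<\infty$, the function $\phi(x)=\int\log i(u,u+x)K(du)$ is in $L^1(\rho)$. Let $f=1+\epsilon g$, where $g$ is bounded, $\int g\,d\rho=0$ and $|\epsilon|$ is small. If the noise has law $f\rho$, the joint density with respect to the same product measure is $f(s-u)i(u,s)$. Mutual information is at most the relative entropy with respect to any product measure, so
$$c(K)\le F(K,f\rho)\le\int\big(\|x\|^p+\beta\phi+\beta\log f\big)f\,d\rho,$$
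with equality at $\epsilon=0$. Differentiating there, for every $g$, gives $\|x\|^p+\beta\phi(x)=c(K)$ for $\rho$-a.e. $x$. By Jensen's inequality,
$$\int e^{(\|x\|^p-c(K))/\beta}d\rho=\int e^{-\phi}d\rho\le\mathbb E\big[1/i(\xi,S)\big]\le1 .$$
Thus $\rho$ has an exponential moment. So $\varphi_\rho$ is real analytic, and hence nonzero on a dense set. If $\rho*Q=\rho*K$, then $\varphi_Q=\varphi_K$ on this set, and by continuity everywhere. ∎

The following code will be our building block.

**Lemma 2.8.** *For $m$ i.i.d. returns with law $K\in\mathcal P_p$, there is a TC-VAE using $d$ latent coordinates per date whose loss is at most $m\,c(K)$.*

*Proof.* Let $\rho$ minimize $F(K,\cdot)$, and let $q(s)$ be the conditional law of $\xi$ given $\xi+N=s$. Draw $E_0\sim\rho$ independently of the data. Recursively, draw $Z_t$ from $q(E_{t-1}+\xi_t)$ and set $E_t=E_{t-1}+\xi_t-Z_t$. By induction, $(Z_t,E_{t-1}+\xi_t)$ has the law of $(\xi,\xi+N)$, and so $E_t\sim\rho$. The chain rule gives
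$$\sum_{t=1}^m\mathbb E\|E_t\|^p+\beta\,\mathbb E\,\mathcal D_{\rm KL}\big(\mathrm{Law}(Z|X,E_0)\,\big|\,K^{\otimes m}\big)=m\,c(K).$$
Fix a value $E_0=e$ for which the conditional cost is at most this average. Use the prior $K^{\otimes m}$ and the decoder $Y_t=Z_1+\dots+Z_t-e$, for which $X_t-Y_t=E_t$. ∎

## 3 Absence of Blur

In this section we bound the loss from above and below. The main theorem follows from the case of equality.

**Lemma 3.1.** *If $\xi$ is locally i.i.d. with profile $\Gamma$, then $\limsup\mathcal L_T^*/T\le\int c\,d\Gamma$.*

*Proof.* Fix $m\ge2$ and take $\bar\kappa$ from Lemma 2.4. Using $X_{1:t}$ and fresh noise, the encoder draws $\tilde\xi_t$ so that, given the past, $(\xi_t,\tilde\xi_t)$ is an optimal coupling of $\kappa_t$ and $\bar\kappa_t$. Then $\mathbb E\|\xi_\tau-\tilde\xi_\tau\|^p\to0$.

Consider a block $s<t\le s+m$, where $m$ divides $s$; the last block may be shorter. For large $T$, given the past at date $s$, the $\tilde\xi_t$ in this block are i.i.d. with law $K=\bar\kappa_{s+1}$. Feed $\tilde X_t=\sum_{s<u\le t}\tilde\xi_u$ into the code of Lemma 2.8 for $K$, and call its output $\tilde Y_t$.

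At date $s+1$, use one extra latent coordinate to send an integer encoding the *header* $(K,A_s)$, where $A_s=\lfloor mX_s\rfloor/m$ coordinatewise. Decode by $Y_t=A_s+\tilde Y_t$. Then
$$X_t-Y_t=(\tilde X_t-\tilde Y_t)+(X_s-A_s)+\sum_{s<u\le t}(\xi_u-\tilde\xi_u).$$
At date $\tau$, the last two terms together have $L^p$-norm at most $\sqrt d/m+o(1)$.

Let $M$ be the list of all headers. Apply (1.1) to the integer vectors $m(A_s-A_{s-m})$, and use concavity of the logarithm and boundedness of $\mathbb E\|\xi_\tau\|$. This gives
$$\mathbb H(M)\le o(T)+C\,\frac Tm\log m,$$
with $C$ independent of $m$. As prior, draw $M$ from its true law, and then draw each block independently from the prior of its code. Given $(X,\tilde\xi)$, the headers are deterministic and the encoded blocks are independent. By convexity of relative entropy, $\mathcal L_{\rm latent}$ is therefore at most $\mathbb H(M)$ plus the expected latent losses of the block codes.

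The expected total loss of the block codes is at most $T\,\mathbb Ec(\bar\kappa_\tau)$, and $\mathbb Ec(\bar\kappa_\tau)\to\int c\,d\Gamma$ by Lemma 2.5. Using $\|x+y\|^p\le(1+\epsilon)\|x\|^p+C_\epsilon\|y\|^p$, we obtain
$$\limsup\frac{\mathcal L^*_T}T\le(1+\epsilon)\int c\,d\Gamma+C_\epsilon\Big(\frac{\sqrt d}m\Big)^p+C\beta\frac{\log m}m .$$
Let $m\to\infty$ and then $\epsilon\to0$. ∎

For the lower bound, consider any TC-VAE with finite loss. Let $\bar\kappa_t$ be any functions of $X_{1:t-1}$ with finitely many values in $\mathcal P_p$, and set $\bar\kappa_{T+1}=\bar\kappa_T$. We reveal these to the decoder, by setting
$$V_t=(Z_t,\bar\kappa_{t+1}),\qquad\mathcal G_t=\sigma(V_{1:t}),$$
$$\rho_t=\mathrm{Law}(N_t|\mathcal G_t),\qquad\rho^-_t=\mathrm{Law}(N_{t-1}+\xi_t|\mathcal G_{t-1}),\qquad Q_t=\mathrm{Law}(\eta_t|\mathcal G_{t-1}).$$
Here $\mathcal G_0$ is trivial and $\rho_0=\delta_0$.

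By causality, $V_{1:t-1}$ and $N_{t-1}$ are functions of $(X_{1:t-1},\varepsilon_{1:t-1})$. Given these variables, $\xi_t$ has law $\kappa_t$. Hence $\rho_t^-=\mathbb E[\delta_{N_{t-1}}*\kappa_t|\mathcal G_{t-1}]$, and by convexity
$$\mathbb E\mathcal W_1(\rho^-_t,\rho_{t-1}*\bar\kappa_t)\le\mathbb E\mathcal W_1(\kappa_t,\bar\kappa_t).\tag{3.1}$$

**Lemma 3.2.** *For every $\delta>0$,*
$$I(X;Z)+\mathbb H(\bar\kappa)\ge\sum_{t=1}^T\mathbb E\Big[J(\bar\kappa_t,\rho_{t-1}*\lambda_\delta)-\frac{\mathcal W_1(\kappa_t,\bar\kappa_t)}\delta\Big]+h(\lambda_\delta)-\mathbb Eh_\delta(\rho_T).$$

*Proof.* The left-hand side is at least $I(X;V)$. Let $U\sim\lambda_\delta$ be independent of everything else. By the chain rule, data processing and translation invariance of entropy,
$$I(X;V)\ge\sum_tI(X_t+U;V_t|V_{1:t-1})=\sum_t\mathbb E\big[h_\delta(\rho_t^-)-h_\delta(\rho_t)\big].$$
Replace $\rho_t^-$ by $\rho_{t-1}*\bar\kappa_t$, with the error controlled by (2.2) and (3.1). By (2.3), $h_\delta(\rho_{t-1}*\bar\kappa_t)=J(\bar\kappa_t,\rho_{t-1}*\lambda_\delta)+h_\delta(\rho_{t-1})$. The remaining entropies telescope. ∎

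**Theorem 3.3.** *Let the returns $\xi$ be locally i.i.d. with a profile $\Gamma$ concentrated on regular laws. Then every asymptotically optimal sequence of TC-VAEs satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal W_p^p\Big(\mathrm{Law}(Y_t-Y_{t-1}|Y_{1:t-1}),\ \mathrm{Law}(X_t-X_{t-1}|X_{1:t-1})\Big)\to0 .$$
*Moreover, $\|N_\tau\|^p$ is uniformly integrable, and*
$$\frac{\mathcal L}T\to\int c\,d\Gamma,\qquad\frac{\mathcal L_{\rm rec}}T\to\int m_p(\rho_K)\,\Gamma(dK).$$

*Proof.* It suffices to prove the claims along a further subsequence of any given subsequence. Take $\bar\kappa$ from Lemma 2.4. By Lemma 3.1, $\mathbb E\|N_\tau\|^p$ is bounded. So is $\mathbb E\|\eta_\tau\|^p$, because
$$\eta_t=\xi_t+N_{t-1}-N_t.\tag{3.2}$$
Hence $(\bar\kappa_\tau,\rho_{\tau-1},\rho_\tau,Q_\tau)$ is tight in $\mathcal P^4$. We may assume that it converges in law to some $(K,\rho,\rho',Q)$, where $K\sim\Gamma$.

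Shifting $\tau$ by one changes its law by $1/T$ in total variation, and $(\bar\kappa_{t+1})\simeq(\bar\kappa_t)$. Therefore $(K,\rho)$ and $(K,\rho')$ have the same law.

*Step 1: optimality determines the posteriors.* By (1.1) and $\mathbb E\|N_T\|^p\le\mathcal L=O(T)$, we have $\mathbb Eh_\delta(\rho_T)\le C\log T$. Divide the inequality of Lemma 3.2 by $T$ and use lower semicontinuity. Then let $\delta\to0$, using (2.3) and Fatou's lemma. This gives the first of the bounds
$$\liminf\frac{I(X;Z)}T\ge\mathbb EJ(K,\rho),\qquad\liminf\frac{\mathcal L_{\rm rec}}T\ge\mathbb Em_p(\rho).$$
The second follows from $\mathcal L_{\rm rec}/T=\mathbb Em_p(\rho_\tau)$. Together with Lemma 3.1,
$$\mathbb Ec(K)\ge\limsup\frac{\mathcal L}T\ge\liminf\frac{\mathcal L}T\ge\mathbb EF(K,\rho)\ge\mathbb Ec(K).$$
Equality holds throughout. By Lemma 2.7, $\rho=\rho_K$ almost surely, and hence also $\rho'=\rho_K$.

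Equality also forces $\mathbb E\|N_\tau\|^p\to\mathbb Em_p(\rho_K)$. The law of $N_\tau$ converges weakly to the mean measure $\mathbb E\rho_K$, so $\|N_\tau\|^p$ is uniformly integrable. The same holds for $\|N_{\tau-1}\|^p$, since $N_0=0$.

*Step 2: cancellation.* Fix $\theta\in\mathbb R^d$. Since $N_{t-1}+\xi_t=\eta_t+N_t$,
$$\varphi_{\rho_t^-}(\theta)=\mathbb E\big[e^{i\theta\cdot\eta_t}\varphi_{\rho_t}(\theta)\,\big|\,\mathcal G_{t-1}\big].$$
Replace $\rho_t$ by $\rho_{t-1}$ on the right, and use (3.1) on the left. We obtain
$$\mathbb E\big|\varphi_{\rho_{t-1}}(\theta)\big(\varphi_{Q_t}(\theta)-\varphi_{\bar\kappa_t}(\theta)\big)\big|\le\mathbb E\big|\varphi_{\rho_t}(\theta)-\varphi_{\rho_{t-1}}(\theta)\big|+\|\theta\|\,\mathbb E\mathcal W_1(\kappa_t,\bar\kappa_t).$$
At $t=\tau$ the right-hand side tends to zero, because $\rho=\rho'$. Letting $\theta$ range over $\mathbb Q^d$ gives $\rho_K*Q=\rho_K*K$ almost surely. By Lemma 2.7, $Q=K$.

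To strengthen the mode of convergence, note that for every $R>0$,
$$\mathcal W_p^p(Q_\tau,\bar\kappa_\tau)\le\inf_\pi\int\min(\|x-y\|,2R)^p\,d\pi+2^p\int_{\|x\|>R}\|x\|^p\,d(Q_\tau+\bar\kappa_\tau),$$
where $\pi$ ranges over the couplings of $Q_\tau$ and $\bar\kappa_\tau$. The first term is a bounded, weakly continuous function of the two measures, so its expectation tends to zero. The expectation of the second is uniformly small for large $R$, because $\|\eta_\tau\|^p$ is uniformly integrable by (3.2). Thus $(Q_t)\simeq\bar\kappa\simeq\kappa$.

*Step 3: removing the extra information.* By Step 2, $\eta$ is locally i.i.d. in the filtration $(\mathcal G_t)$. Lemma 2.3 gives $\kappa^{\rm rec}\simeq(Q_t)\simeq\kappa$. ∎

*Remark 3.4.* The theorem does not rest on accurate reconstruction. For $d=1$, $p=2$ and $K=\mathcal N(0,v)$, inequality (2.4) gives $\rho_K=\mathcal N(0,\psi(v))$, where
$$\psi(v)=\tfrac12\big(\sqrt{v^2+2\beta v}-v\big)\tag{3.3}$$
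minimizes $x+\frac\beta2\log(1+v/x)$. For large $\beta$, the reconstruction error is an arbitrarily large multiple of a typical return.

**Corollary 3.5.** *In the setting of Theorem 3.3, let $f$ be continuous with $|f(x)|\le C(1+\|x\|^p)$. Then, both for $\zeta=\xi$ and for $\zeta=\eta$,*
$$\mathbb E\max_{n\le T}\Big|\frac1T\sum_{t\le n}\Big(f(\zeta_t)-\int f\,d\kappa_t\Big)\Big|\to0 .$$

*Proof.* By uniform integrability, we may assume that $f$ is bounded and Lipschitz. If $f(\zeta_t)$ is centred by its conditional mean given $\zeta_{1:t-1}$, Doob's inequality bounds the expression by $O(T^{-1/2})$. This settles the case $\zeta=\xi$. For $\zeta=\eta$, use in addition $\kappa^{\rm rec}\simeq\kappa$. ∎

We now return to the encoders of [AEH24].

**Theorem 3.6.** *In the setting of Theorem 3.3, let $p=2$, let $\Gamma$ be concentrated on Gaussian laws, and let $\mu_{\rm data}$ have a density. Then the infimum of the loss over TC-VAEs with Gaussian encoders is $\mathcal L_T^*+o(T)$. Hence Theorem 3.3 applies to every sequence that is optimal up to $o(T)$ within this class.*

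*Proof.* We modify the proof of Lemma 3.1 in three places.

First, the kernels $\kappa_t$ have densities. By Brenier's theorem, $\tilde\xi_t$ is a function of $X_{1:t}$ and needs no noise.

Second, we replace the block code. Every $K\in\operatorname{supp}\Gamma$ is of the form $\mathcal N(a,\Sigma)$. By (2.3) and (2.4), there is $D\succ0$ with
$$\operatorname{tr}D+\tfrac\beta2\log\det(\mathrm{Id}+D^{-1}\Sigma)\le c(K)+1/T .$$
Let $G=(D^{-1}-(D+\Sigma)^{-1})^{1/2}$, draw $E_0\sim\mathcal N(0,D)$, and encode the random walk $\tilde X$ by $Z_t=G(E_0+\tilde X_t)+\varepsilon_t$. The Kalman filter for $E_0+\tilde X_t$ has error covariance $D$ at every date, and $I(E_0,\tilde X;Z)=\frac m2\log\det(\mathrm{Id}+D^{-1}\Sigma)$. Use the law of $Z$ as prior. As in Lemma 2.8, fix a value of $E_0$ that is no worse than average, and subtract it from the filter. The block loss is then at most $m(c(K)+1/T)$.

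Third, the header needs positive noise. Project each $Y_t$ onto a ball so large that the loss increases by at most $1$. Add Gaussian noise to the header coordinate and let the decoder round it. Since $Y$ is now bounded, a small enough variance increases $\mathcal L_{\rm rec}$ by at most $1$. Adding noise does not increase $I(X;Z)$. Finally, fill unused coordinates with pure noise and take $\mu_{\rm prior}=\mu_{\rm latent}$. ∎

## 4 Examples

### 4.1 Black–Scholes model

Black–Scholes log-prices form a random walk. For random walks, the blur is confined to a number of dates that does not grow with the horizon. Recall that the adapted Wasserstein distance $\mathcal{AW}_1$ minimizes $\mathbb E\sum_t\|x_t-y_t\|$ over bicausal couplings, that is, over couplings built by successively coupling the one-step kernels.

**Corollary 4.1.** *Let the returns be i.i.d. with a regular law $K$. Every asymptotically optimal sequence satisfies $\mathcal{AW}_1(K^{\otimes T},\mathrm{Law}(\eta))=o(T)$. If $K$ also has a density with finite entropy, then for each $\epsilon>0$ there is $C_\epsilon$ such that, for every $T$ and every TC-VAE,*
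$$\#\{t:\mathbb E\mathcal W_p^p(\kappa_t^{\rm rec},K)>\epsilon\}\le C_\epsilon(1+\mathcal L-\mathcal L_T^*).$$

*Proof.* For the first claim, couple the kernels optimally and apply Theorem 3.3.

For the second, apply Lemma 3.2 with $\bar\kappa_t=K$. The first summand satisfies $J(K,\lambda_\delta)+h(\lambda_\delta)=h_\delta(K)\ge h(K)$. By Gibbs' inequality, $\beta h_\delta(\rho_T)\le m_p(\rho_T*\lambda_\delta)+\beta\log\int e^{-\|x\|^p/\beta}dx$. Letting $\delta\to0$ gives $\mathcal L\ge\sum_{t=1}^{T-1}\mathbb EF(K,\rho_t)-C$. Since $\mathcal L_T^*\le Tc(K)$ by Lemma 2.8, the gaps $g_t=\mathbb EF(K,\rho_t)-c(K)\ge0$ satisfy
$$\sum_{t=1}^{T-1}g_t\le\mathcal L-\mathcal L_T^*+C .$$

Consider any sequence of TC-VAEs and dates $1<t<T$ with $g_{t-1}+g_t\to0$. By tightness, lower semicontinuity and uniqueness, $\rho_{t-1}$ and $\rho_t$ converge in probability to $\rho_K$, and their expected $p$-th moments converge to $m_p(\rho_K)$. Step 2 of Theorem 3.3 therefore applies at these dates and gives $\mathbb E\mathcal W_p^p(Q_t,K)\to0$. By convexity, the same holds for $\kappa_t^{\rm rec}$.

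So there is $\gamma_\epsilon>0$ such that every counted date $1<t<T$ has $g_{t-1}+g_t\ge\gamma_\epsilon$. Summing over these dates proves the claim. ∎

### 4.2 Heston and path dependent volatility models

Let $dS_u=b_u\,du+\sigma_u\,dW_u$ on $[0,1]$, with deterministic $S_0$. We assume only that $b$ and $\sigma$ are progressively measurable and that
$$\mathbb E\int_0^1(\|b_u\|^q+\|\sigma_u\|^q)\,du<\infty,\qquad q=\max(p,2).$$
This covers Black–Scholes prices, Heston log-prices, and every path dependent or rough volatility model with these moments.

We measure prices in units of a typical return. The data are $X_t=\sqrt T(S_{t/T}-S_0)$, and the reconstructed price is $\hat S_u=S_0+Y_{\lfloor uT\rfloor}/\sqrt T$. In the original units the latent loss has weight $\beta T^{-p/2}$, and the latent variable carries a bounded amount of information per date.

**Corollary 4.2.** *Theorem 3.3 applies to these data. For every asymptotically optimal sequence, $\hat S\to S$ in $L^p(du\otimes\mathbb P)$ and, for $f$ as in Corollary 3.5,*
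$$\mathbb E\sup_{u\le1}\Big|\frac1T\sum_{t\le uT}f(\eta_t)-\int_0^u\!\!\int f\,d\mathcal N(0,\sigma_r\sigma_r^\top)\,dr\Big|\to0 .$$

For $p\ge2$, the realized covariance of $\hat S$ thus converges to $\int_0^\cdot\sigma\sigma^\top du$, jointly with the price. For $p=d=1$, the normalized sum of absolute returns converges to $\sqrt{2/\pi}\int_0^\cdot|\sigma|\,du$. Remark 2.1 transfers these joint limits in law to generated paths.

*Proof.* Let $\bar\sigma_t$ be the average of $\sigma$ over $[(t-2)/T,(t-1)/T]$, with $\bar\sigma_1=0$. The step process $\bar\sigma_{\lceil uT\rceil}$ converges to $\sigma$ in $L^q(du\otimes\mathbb P)$, and so does its shift by one date. By the Burkholder–Davis–Gundy and Jensen inequalities,
$$\frac1T\sum_t\mathbb E\big\|\xi_t-\bar\sigma_t\sqrt T(W_{t/T}-W_{(t-1)/T})\big\|^q\le C\,\mathbb E\int_0^1\big(\|\sigma_u-\bar\sigma_{\lceil uT\rceil}\|^q+T^{-q/2}\|b_u\|^q\big)du\to0 .$$
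So the kernels of $\xi$ in the underlying filtration are $\simeq(\mathcal N(0,\bar\sigma_t\bar\sigma_t^\top))_t$.

The map $\sigma\mapsto\mathcal N(0,\sigma\sigma^\top)$ is Lipschitz into $\mathcal P_p$. Hence $\xi$ is locally i.i.d., and its profile is the law of $\mathcal N(0,\sigma_u\sigma_u^\top)$ under $du\otimes\mathbb P$. By Lemma 2.3,
$$\mathbb E\int_0^1\mathcal W_p^p\big(\kappa_{\lceil uT\rceil},\mathcal N(0,\sigma_u\sigma_u^\top)\big)\,du\to0.\tag{4.1}$$
Now apply Corollary 3.5. The convergence of $\hat S$ follows from $\mathcal L_{\rm rec}=O(T)$. ∎

### 4.3 Hedging

We stay in the setting of Section 4.2 and let $p=2$. To a path $x$ we associate the prices $s_t=S_0+x_t/\sqrt T$.

Call the model *Lipschitz* if there are functions $b^T_t,\sigma^T_t$ of $s_{0:t-1}$ with the following two properties. They are Lipschitz for the maximum norm, uniformly in $t$ and $T$. Evaluated on the data, their step processes converge to $b$ and $\sigma$ in $L^2(du\otimes\mathbb P)$. This holds for every diffusion with Lipschitz coefficients, and it allows for path dependence.

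Let $g:\mathbb R\to\mathbb R$ be convex and Lipschitz. Let the payoff $\Psi$ be Lipschitz for the maximum norm, uniformly in $T$. For fixed $B>0$, consider
$$\mathcal V(\mu)=\inf_H\mathbb E_\mu\,g\Big(\Psi(s)-\sum_{t=1}^TH_t(s_{0:t-1})\cdot(s_t-s_{t-1})\Big),\qquad\|H_t\|\le B .$$
The estimate of [AEH24] for such problems is one-sided. It contains the term $\sum_t\mathbb E\|S_{t/T}-\hat S_{t/T}\|$, which is of order $\sqrt T$ here, unless $\sigma=0$.

**Theorem 4.3.** *For a Lipschitz model, consider an asymptotically optimal sequence with optimal decoder and prior, that is, $Y_t=\mathbb E[X_t|Z_{1:t}]$ and $\mu_{\rm prior}=\mu_{\rm latent}$. Then*
$$|\mathcal V(\mu_{\rm data})-\mathcal V(\mu_{\rm gen})|\to0 .$$

*Proof.* Let $\alpha_t$ and $\alpha_t^{\rm rec}$ be $\sqrt T$ times the means of $\kappa_t$ and $\kappa_t^{\rm rec}$. Note that $\alpha_t=\mathbb E[T\int_{(t-1)/T}^{t/T}b_u\,du\,|\,X_{1:t-1}]$. By (4.1) and the definition of a Lipschitz model, the data satisfy
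$$\kappa\simeq\big(\mathcal N(0,\sigma_t^T(s)\sigma_t^T(s)^\top)\big)_t,\qquad\mathbb E\|\alpha_\tau-b_\tau^T(s)\|^2\to0.\tag{4.2}$$

We claim that (4.2) also holds for $\kappa^{\rm rec}$, $\alpha^{\rm rec}$ and the reconstructed prices $\hat s$. Uniform integrability of $\|N_\tau\|^2$ gives $\mathbb E\max_t\|s_t-\hat s_t\|^2=\mathbb E\max_t\|N_t\|^2/T\to0$. With Theorem 3.3, this proves the first relation. The form of the decoder gives $\mathbb E[\eta_t|Z_{1:t-1}]=\mathbb E[\xi_t|Z_{1:t-1}]$. By causality, $\alpha_t^{\rm rec}=\mathbb E[\alpha_t|Y_{1:t-1}]$, and Jensen's inequality proves the second relation.

We now discard the autoencoder's coupling. Instead, we couple $\mu_{\rm data}$ and $\mu_{\rm gen}=\mu_{\rm rec}$ bicausally, using $\mathcal W_2$-optimal couplings of the return kernels. Let $s,s'$ be the two price paths, and let $s-s'=M+A$ be the Doob decomposition in their joint filtration. Set
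$$G_n=\sum_{t\le n}\mathbb E\big[\|\Delta M_t\|^2+T\|\Delta A_t\|^2\big].$$
By the Doob and Cauchy–Schwarz inequalities, $\mathbb E\max_{t\le n}\|s_t-s'_t\|^2\le10\,G_n$. Using (4.2) for both marginals and the Lipschitz property,
$$G_n\le\frac1T\sum_{t\le n}\mathbb E\big[\mathcal W_2^2(\kappa_t,\kappa_t^{\rm rec})+\|\alpha_t-\alpha_t^{\rm rec}\|^2\big]\le o(1)+\frac CT\sum_{t<n}G_t,$$
uniformly in $n$. Gronwall's lemma gives $G_T\to0$.

For every jointly predictable $H$ bounded by $B$, we have $\mathbb E|\sum_tH_t\cdot(\Delta s_t-\Delta s'_t)|\le2B\sqrt{G_T}$. We conclude with the projection argument of [Bac+20] and [AEH24, Theorem 3.1]. Given a strategy $H$ for $s'$, the strategy $\mathbb E[H_t|s]$ is admissible for $s$, because the coupling is causal. Jensen's inequality then yields $\mathcal V(\mu_{\rm data})\le\mathcal V(\mu_{\rm gen})+C\sqrt{G_T}$. Since the coupling is bicausal, the roles can be exchanged. ∎

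### 4.4 When blur occurs

In this subsection $d=1$ and $p=2$. We first show that both design choices of the TC-VAE are needed.

**Theorem 4.4.** *Let the returns be i.i.d. with law $\mathcal N(0,v)$, $v>0$. Modify the TC-VAE in one of two ways:*

*(a) allow the encoder and decoder to be anticipative;*

*(b) keep them causal, but use the reconstruction loss $\sum_t\mathbb E(\xi_t-\eta_t)^2$.*

*Then every asymptotically optimal sequence for the modified problem satisfies*
$$\limsup\mathbb E\eta_\tau^2\le v\,(1-e^{-2R}),\qquad R=\max\big(\sqrt{2v/\beta},\,v/\beta\big).$$

*Proof.* In case (a), the optimal loss is at most $Tc(\mathcal N(0,v))\le T\sqrt{2\beta v}$, by Lemma 2.8 and $\log(1+x)\le x$. In case (b), the constant decoder has loss $Tv$. In both cases, $\limsup I(X;Z)/T\le R$.

Replacing the decoder by the conditional mean lowers the loss by the squared $L^2$-distance between the two outputs, which must therefore be $o(T)$. So we may assume that $\eta_t=\mathbb E[\xi_t|Z]$ in case (a), and $\eta_t=\mathbb E[\xi_t|Z_{1:t}]$ in case (b). Then $\mathbb E(\xi_t-\eta_t)^2=v-\mathbb E\eta_t^2$. Independence, the Gaussian maximum entropy bound and Jensen's inequality give
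$$\frac{I(X;Z)}T\ge\frac1T\sum_tI(\xi_t;\eta_t)\ge\frac12\log\frac v{v-\mathbb E\eta_\tau^2},$$
which proves the claim. ∎

Finally, slow variation is exactly the right condition for deterministic volatility.

**Theorem 4.5.** *Let the returns be independent with laws $\mathcal N(0,v_t)$, where the $v_t$ lie in a fixed interval $[a,b]\subset(0,\infty)$. For every asymptotically optimal sequence of TC-VAEs,*
$$\frac1T\sum_{t\le T}|\mathbb E\eta_t^2-v_t|\to0\quad\Longleftrightarrow\quad\frac1T\sum_{t<T}|v_{t+1}-v_t|\to0 .$$

*Proof.* If the right-hand side holds, apply Theorem 3.3 along subsequences on which the law of $v_\tau$ converges.

Conversely, assume the left-hand side. As in the previous proof, we may take $Y_t=\mathbb E[X_t|Z_{1:t}]$. By causality, $Y$ is a martingale. With $D_t=\mathbb EN_t^2$ and $D_0=0$, it follows that
$$w_t:=\mathbb E\eta_t^2=v_t+D_{t-1}-D_t .$$
Apply Lemma 3.2 with $\bar\kappa=\kappa$. Use (2.4) and Jensen's inequality for the terms $t\ge2$, the bound $h_\delta(\kappa_1)\ge h(\kappa_1)$ for the first term, and the Gaussian maximum entropy bound for $\rho_T$. Letting $\delta\to0$, we recover the classical inequality
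$$\mathcal L\ge\Phi(D):=\sum_t\Big(D_t+\frac\beta2\log\frac{D_{t-1}+v_t}{D_t}\Big).$$
Whenever $0<D'_t\le D'_{t-1}+v_t$ for all $t$, with $D'_0=0$, the value $\Phi(D')$ is attained by the encoder $Z_t=(1/D'_t-1/(D'_{t-1}+v_t))^{1/2}X_t+\varepsilon_t$ and its Kalman filter. Thus $D$ minimizes $\Phi$ under these constraints, up to $o(T)$.

For $t<T$, the variable $D_t$ enters $\Phi$ only through the strictly convex function $x+\frac\beta2\log(1+v_{t+1}/x)$. Its minimizer is $\psi(v_{t+1})$, with $\psi$ as in (3.3). Fix $0<\epsilon<a/4$. At every date $t<T$ with
$$w_t,w_{t+1}\ge a/2\qquad\text{and}\qquad|D_t-\psi(v_{t+1})|>\epsilon,$$
move $D_t$ by $\epsilon$ towards $\psi(v_{t+1})$. The constraints remain satisfied. Each move lowers $\Phi$ by at least a positive constant depending only on $\epsilon,a,b,\beta$. So there are only $o(T)$ such dates.

By assumption, $|D_t-D_{t-1}|=|w_t-v_t|\le\epsilon$ at all but $o(T)$ dates. It follows that $|\psi(v_{t+1})-\psi(v_t)|\le3\epsilon$ at all but $o(T)$ dates. Since $\psi'$ is bounded away from zero on $[a,b]$ and $\epsilon$ is arbitrary, the right-hand side holds. ∎
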